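# A Short Proof of the Natural Option Critic Theorems

Claude

*Autonomous unpublished manuscript*

## Abstract

The *natural option critic* (Tiwari and Thomas 2019) rests on closed forms for two Fisher information matrices, one for the policies of options and one for their termination functions. The first is the classical formula for ordinary policies, applied to state-option pairs. The second, which is the main theorem, is minus an averaged product of two different logarithmic derivatives. In this paper we obtain it from two facts: **1)** the derivative of the distribution of the next option is a multiple of that same distribution minus a point mass, and **2)** a score has mean zero. The proof uses no second derivatives, no split between continuing and switching, and no algebra with fractions. We prove both closed forms in full, with and without discounting, and recover both results on *compatible function approximation*.

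## Introduction

A hierarchical reinforcement learning agent makes two kinds of decisions: what to do while it executes a skill, and when to give that skill up. A robot walking down a corridor, for example, must choose its steps and must also decide at each door whether to keep walking. The options framework (Sutton, Precup, and Singh 1999) assigns the first decision to an *intra-option policy* and the second to a *termination function*. The option-critic architecture (Bacon, Harb, and Precup 2017) learns both by gradient ascent.

Tiwari and Thomas (2019) brought the natural gradient (Amari 1998) to this architecture by computing the Fisher information per step of a long path. For intra-option policies the answer is the formula of Bagnell and Schneider (2003) and Peters, Vijayakumar, and Schaal (2003), on a larger state space. The result specific to options concerns terminations. Let $\beta$ be the probability that the active option terminates, and $\beta'$ the probability that it is active at the next step, possibly through reselection. Then the matrix is the stationary average of $-\partial_i\ln\beta\,\partial_j\ln\beta'$.

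The original proof, which is the only one we know of, passes to the Hessian of the log-likelihood and expands it into two sums. It splits each sum according to whether the option changes. The first sum cancels. In the second, two fractions are added and the result is factored into logarithmic derivatives.

We show that the factored form can be read off directly. Let $k$ be the distribution of the next option and $\delta_o$ the point mass at the active one. Since $k-\delta_o$ is $\beta$ times a fixed vector,
$$\partial_i k=(\partial_i\ln\beta)\,(k-\delta_o).$$
Now sum both sides against the score $\partial_j\ln k$. The left side becomes the Fisher information of $k$. On the right, $k$ gives zero and $\delta_o$ gives $\partial_j\ln\beta'$. This argument is our contribution. The passage from one step to a long path is classical, and we include its proof so that neither theorem depends on a cited result.

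## Preliminaries and Notation

We consider a Markov decision process with finite state set $\mathcal S$, finite action set $\mathcal A$ and transition probabilities $P(s,a,s')$. Parameters range over open sets. We write $\partial_i$ and $\nabla$ for derivatives in the parameter under discussion, $\langle f\rangle_p$ for $\sum_x p(x)f(x)$, and $\delta_x$ for the point mass at $x$.

For a differentiable function $f\ge0$, we set $\partial_i\ln f=0$ wherever $f=0$. A zero of $f$ is a minimum, so $\partial_i f=f\,\partial_i\ln f$ holds everywhere. In particular, the *score* $\nabla\ln p$ of a differentiable distribution on a finite set has mean zero:
$$\langle\partial_j\ln p\rangle_p=\partial_j\sum_x p(x)=0.\tag{1}$$
The *Fisher information matrix* of $p$ is
$$F(p)_{i,j}=\langle\partial_i\ln p\;\partial_j\ln p\rangle_p=\sum_x\partial_i p(x)\,\partial_j\ln p(x).\tag{2}$$

### Option Critic Framework

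Each option $o$ in a finite set $\mathcal O$ has a policy $\pi_o(s,a)$, differentiable in $\theta$, and a termination probability $\beta_o(s)$, differentiable in $\vartheta$. The policy over options, $\pi_{\mathcal O}(s,o)$, depends on neither parameter. The state, option and action at time $t$ are $S_t$, $O_t$ and $A_t$.

An agent that enters $s'$ with option $o$ draws its next option from
$$k_{s',o}=\delta_o+\beta_o(s')\,\big(\pi_{\mathcal O}(s',\cdot)-\delta_o\big).\tag{3}$$
It therefore leaves with the same option with probability
$$\beta'_o(s')=k_{s',o}(o)=1-\beta_o(s')+\beta_o(s')\,\pi_{\mathcal O}(s',o).$$

### Fisher Information Over Paths

The natural gradient of an objective $\rho$ is $G^{-1}\nabla\rho$, where $G$ is a Fisher information matrix. Kakade (2001) took $G$ to be the stationary average of the Fisher matrices of the policy. Bagnell and Schneider (2003) and Peters, Vijayakumar, and Schaal (2003) identified this average with the information per step of the path. The reason is the chain rule for Fisher information (see Zamir 1998), that is, the orthogonality of successive scores. Raykov and Veiga (2026, Theorem 1) give a recent statement in that form. We use the following version.

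A *decision path* is a sequence $Y_0,D_0,Y_1,D_1,\ldots$ with values in finite sets and a fixed start $Y_0=y_0$. Given the past, the decision $D_t$ has a distribution $p_{Y_t}$ that is differentiable in the parameter. Then $Y_{t+1}$ is drawn from a distribution that depends only on $(Y_t,D_t)$, and not on the parameter. Let $G^{\mathcal T}$ be the Fisher matrix of the law of $(Y_0,D_0,\ldots,D_{\mathcal T-1},Y_{\mathcal T})$.

By the *stationary distribution* of the Markov chain $(Y_t)$ we mean the one reached from $y_0$:
$$\mu(y)=\lim_{\mathcal T\to\infty}\frac1{\mathcal T}\sum_{t<\mathcal T}\Pr(Y_t=y).\tag{4}$$
This limit exists and is stationary for every finite chain (see the appendix). For an ergodic chain it is thus the unique stationary distribution.

**Lemma 1 (Path Averaging).** *For every decision path,*
$$G^{\mathcal T}=\sum_{t<\mathcal T}\mathbb E\big[F(p_{Y_t})\big],\qquad\text{and so}\qquad\lim_{\mathcal T\to\infty}\frac1{\mathcal T}G^{\mathcal T}=\big\langle F(p_y)\big\rangle_{\mu(y)}.$$

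*Proof.* See the appendix.

### Discounting

For $\gamma<1$, the *discounted weighting* is $d(y)=\sum_{t\ge0}\gamma^t\Pr(Y_t=y)$. Tiwari and Thomas use one symbol for $\mu$ and $d$, and model discounting by ending the episode with probability $1-\gamma$ at each step. This changes only the parameter-free transitions, so Lemma 1 covers both ways of making it precise.

*The path restarts at $y_0$.* Let $K$ be the original transition matrix of $(Y_t)$. Stationarity now reads $\mu=\gamma\mu K+(1-\gamma)\delta_{y_0}$, whose only solution is $\mu=(1-\gamma)d$. Both theorems below hold as written with this $\mu$.

*The path stops.* We send it to an absorbing point with a single decision, where $F=0$. The first formula of Lemma 1 shows that $G^{\mathcal T}$ itself converges, to
$$G^\gamma=\sum_y d(y)\,F(p_y).\tag{5}$$
Both theorems then hold with $d$ in place of $\mu$ and without the factor $1/\mathcal T$.

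## Fisher Information Over the Intra-Option Path Manifold

The path $X=(S_0,O_0,A_0,S_1,O_1,A_1,\ldots)$, started at $(s_0,o_0)$, is a decision path for $\theta$ with
$$Y_t=(S_t,O_t),\qquad D_t=A_t,\qquad p_{s,o}=\pi_o(s,\cdot).$$
Indeed, after $(s,o)$ and $a$, the next pair is $(s',o')$ with probability $P(s,a,s')\,k_{s',o}(o')$, which does not involve $\theta$. This reading of $X$ is the "low-MDP" of Zhang and Whiteson (2019). We write $G_\theta^{\mathcal T}$, $G_\theta^\gamma$, $\mu$ and $d$ for the associated quantities.

### The Intra-Option Matrix

**Theorem 1 (Tiwari and Thomas 2019, Theorem 1).**
$$\Big(\lim_{\mathcal T\to\infty}\frac1{\mathcal T}G_\theta^{\mathcal T}\Big)_{i,j}=\sum_{s,o,a}\mu(s,o)\,\pi_o(s,a)\;\partial_i\ln\pi_o(s,a)\;\partial_j\ln\pi_o(s,a).$$

*Proof.* This is Lemma 1 for the path $X$. ∎

### Compatible Function Approximation for Intra-Option Policies

Let $\gamma<1$. Let $q(s,o)$ be the expected discounted return from $(s,o)$, and $q_U(s,o,a)$ the same quantity given that the first action is $a$. Put $a_U=q_U-q$.

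**Corollary 1.** *A vector $\eta$ minimizes*
$$\sum_{s,o,a}d(s,o)\,\pi_o(s,a)\,\big(\eta^\top\nabla\ln\pi_o(s,a)-a_U(s,o,a)\big)^2$$
*if and only if $G_\theta^\gamma\,\eta=\nabla q(s_0,o_0)$.*

*Proof.* See the appendix.

When $G_\theta^\gamma$ is invertible, the minimizer is therefore the natural gradient.

## Fisher Information Over the State-Option Transition Path Manifold

The path $X'=(O_0,S_1,O_1,S_2,\ldots)$, started at $(s_1,o_0)$, is a decision path for $\vartheta$ with
$$Y_t=(S_{t+1},O_t),\qquad D_t=O_{t+1},\qquad p_{s',o}=k_{s',o}.$$
Indeed, after $(s',o)$ and $o'$, the next pair is $(s'',o')$ with probability $\sum_a\pi_{o'}(s',a)P(s',a,s'')$, which does not involve $\vartheta$. This reading of $X'$ is the "high-MDP" of Zhang and Whiteson (2019), and $k$ is the mixture distribution discussed by Bacon (2018). We write $G_\vartheta^{\mathcal T}$, $G_\vartheta^\gamma$, $\mu'$ and $d'$ for the associated quantities.

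### The State-Option Transition Matrix

We now state the main theorem.

**Theorem 2 (Tiwari and Thomas 2019, Theorem 2).**
$$\Big(\lim_{\mathcal T\to\infty}\frac1{\mathcal T}G_\vartheta^{\mathcal T}\Big)_{i,j}=-\Big\langle\partial_i\ln\beta_o(s')\;\partial_j\ln\big(1-\beta_o(s')+\beta_o(s')\,\pi_{\mathcal O}(s',o)\big)\Big\rangle_{\mu'(s',o)}.$$

*Proof.* See the appendix.

### Compatible Function Approximation for Terminations

Let $\gamma<1$. The value upon arrival is $u(o,s')=\langle q(s',\cdot)\rangle_{k_{s',o}}$. Put $a'(s',o)=u(o,s')-q(s',o)$. In this subsection only, we assume with Tiwari and Thomas that $\beta'_o(s')<1$, so that the weights below are finite.

**Corollary 2.** *A vector $\varphi$ minimizes*
$$\sum_{s',o}d'(s',o)\,\frac{\beta'_o(s')}{1-\beta'_o(s')}\,\big(\varphi^\top\nabla\ln\beta'_o(s')-a'(s',o)\big)^2$$
*if and only if $G_\vartheta^\gamma\,\varphi=-\nabla u(o_0,s_1)$.*

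*Proof.* See the appendix.

When $G_\vartheta^\gamma$ is invertible, the natural gradient is therefore minus the minimizer.

## Discussion

We have derived the termination matrix from the form of (3) and the zero mean of a score. The argument also explains the shape of the answer. The factor $\partial_i\ln\beta$ is the rate at which $k$ moves away from $\delta_o$. The factor $\partial_j\ln\beta'$ is the score evaluated at $o$. The minus sign is the one in $k-\delta_o$.

Known tools already shorten the original proof, since orthogonality of scores can replace its Hessian expansion. That settles Theorem 1, for which we claim nothing new. For Theorem 2 it leaves the whole calculation specific to options, which is the part we remove.

| Step | Original proof | With known tools | This paper |
|---|---|---|---|
| Sum over time and average | yes | yes | yes |
| Derive the Hessian form | yes | no | no |
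| Cancel second derivatives | yes | no | no |
| Split into continuing and switching | twice | once | no |
| Compute each outcome's score | yes | yes | no |
| Add fractions and refactor | yes | yes | no |

The shorter proof also needs fewer hypotheses. One derivative suffices, the chain may be periodic or reducible, and any probability may equal $0$ or $1$. In particular, Theorem 2 covers a fixed greedy policy over options, which the original standing assumption $\beta'<1$ excludes.

The key identity, (6) below, has antecedents. The derivative of (3) in the form $\partial_i\beta\,(\pi_{\mathcal O}-\delta_o)$ underlies the termination gradient theorem of Bacon, Harb, and Precup (2017). Tiwari and Thomas derive the $o$-th coordinate of (6) for their compatible approximation, but do not use it for the Fisher matrix. Writing a derivative as a multiple of a difference of two distributions is the idea of measure-valued differentiation (Pflug 1996), which Houssineau, Jasra, and Singh (2018) apply to Fisher information. Our step is to make one of the two distributions $k$ itself, so that its term vanishes against the score.

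## Appendix

### Existence of the Stationary Distribution

We recall the textbook argument for (4). Let $K$ be the transition matrix of $(Y_t)$ and put $M_n=\frac1n\sum_{t<n}K^t$. The matrices $M_n$ are stochastic, hence bounded, and
$$M_nK-M_n=KM_n-M_n=(K^n-I)/n\to0.$$
Every limit point $\Pi$ therefore satisfies $\Pi K=K\Pi=\Pi$, and so $\Pi M_n=M_n\Pi=\Pi$. For two limit points this gives $\Pi=\Pi\Pi'=\Pi'$. Thus $M_n$ converges, and row $y_0$ of its limit is the stationary distribution (4). ∎

### Proof of Lemma 1

The probability of a truncated path is $\prod_{t<\mathcal T}p_{Y_t}(D_t)$ times a parameter-free factor. On paths of positive probability its score is therefore $\sum_{t<\mathcal T}Z_t$, where $Z_t=\nabla\ln p_{Y_t}(D_t)$.

Given $(Y_0,D_0,\ldots,Y_t)$, the terms $Z_0,\ldots,Z_{t-1}$ are fixed, while $Z_t$ has mean zero by (1) and second moment $F(p_{Y_t})$ by (2). The cross terms thus vanish, and
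$$G^{\mathcal T}=\sum_{r,t<\mathcal T}\mathbb E\big[Z_rZ_t^\top\big]=\sum_{t<\mathcal T}\mathbb E\big[F(p_{Y_t})\big].$$
Divide by $\mathcal T$ and apply (4). ∎

### Proof of Theorem 2

Fix $(s',o)$ and abbreviate $k=k_{s',o}$, $\beta=\beta_o(s')$ and $\beta'=k(o)$. Differentiating (3) and using $\partial_i\beta=\beta\,\partial_i\ln\beta$ gives
$$\partial_i k=(\partial_i\ln\beta)\,(k-\delta_o).\tag{6}$$
Substitute this into (2) and use (1):
$$F(k)_{i,j}=\partial_i\ln\beta\,\Big(\langle\partial_j\ln k\rangle_k-\partial_j\ln k(o)\Big)=-\,\partial_i\ln\beta\;\partial_j\ln\beta'.\tag{7}$$
By Lemma 1 for the path $X'$, the limit in the theorem is the average of (7) under $\mu'$. ∎

### Derivation of the Compatible Function Approximations

Only the corollaries use an outside result. With $v(s)=\sum_o\pi_{\mathcal O}(s,o)\,q(s,o)$ and $\gamma<1$, Theorems 1 and 2 of Bacon, Harb, and Precup (2017) state that
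$$\nabla_\theta\,q(s_0,o_0)=\sum_{s,o,a}d(s,o)\,\nabla\pi_o(s,a)\,q_U(s,o,a),\tag{8}$$
$$\nabla_\vartheta\,u(o_0,s_1)=\sum_{s',o}d'(s',o)\,\nabla\beta_o(s')\,\big(v(s')-q(s',o)\big).\tag{9}$$
Both squared errors are convex quadratics, so their minimizers are exactly the zeros of their gradients.

*Corollary 1.* By (5), half the gradient in $\eta$ is
$$G_\theta^\gamma\,\eta-\sum_{s,o,a}d(s,o)\,\nabla\pi_o(s,a)\,a_U(s,o,a).$$
Since $\sum_a\nabla\pi_o(s,a)=0$, we may replace $a_U$ by $q_U$. The sum is then the right side of (8). ∎

*Corollary 2.* Evaluating (6) at $o$ gives $\frac{\beta'}{1-\beta'}\nabla\ln\beta'=-\nabla\ln\beta$. By (5) and (7), half the gradient in $\varphi$ is therefore
$$-\sum_{s',o}d'\,\nabla\ln\beta\,\big((\nabla\ln\beta')^\top\varphi-a'\big)=G_\vartheta^\gamma\,\varphi+\sum_{s',o}d'\,a'\,\nabla\ln\beta.$$
By (3), $a'=\beta\,(v-q)$, so the last sum is the right side of (9). ∎
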